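\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prs}{\mathrm{Pr}_s}
\newcommand{\V}{\overline{V}}
\newcommand{\st}{\sigma^\star}
\newcommand{\E}{\mathbb{E}}
\title{Surprisingly Popular Voting under Concentric Mixtures:\\ Unconditional Identification and Logarithmic Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surprisingly popular (SP) voting seeks a true ranking of $m$ alternatives by asking each voter for a ranking and for a prediction of what others will report. Hosseini, Mandal and Puhan studied it under concentric mixtures of Mallows and Plackett-Luce models. They gave conditions on the group sizes and noise levels under which it identifies the truth, and stated a bound of order $m!\sqrt{m\log(m/\delta)}$ on the number of voters needed for error probability $\delta$. We show that for Mallows mixtures no condition is needed. SP-voting identifies the truth for every mixture that is not pure noise, every prior, and every bias shared by the voters. For Plackett-Luce mixtures we give the exact condition under the uniform prior and show that other priors can defeat the rule. For fixed Mallows parameters and the uniform prior, we find the sharp threshold of the plain SP rule, which is exponential in $m$. We then give variants that have the same large-sample limit and need only $O(\log(m/\delta))$ voters, which is optimal. This rate holds for every prior when the crowd is unbiased. For priors within a constant factor of uniform, it also holds under an unknown bounded bias, where no number of votes suffices without the predictions.
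\end{abstract}

\section{Introduction}

A crowd can be confidently wrong, and then counting more votes does not help. The surprisingly popular (SP) algorithm of Prelec, Seung and McCoy~\cite{PSM17} addresses this by also asking voters to predict each other's answers. It favors the answer that receives more support than the crowd expected. SP-voting applies the idea when the unknown answer is a ranking of $m$ alternatives, and it has performed well in experiments~\cite{HMSS21,HMP24}.

Hosseini, Mandal and Puhan~\cite{HMP25} analyzed SP-voting in a population of $G$ groups, each of which sees the true ranking through its own level of Mallows or Plackett-Luce noise. For Mallows noise, their main result identifies the truth under an inequality between the group sizes and the dispersions. It comes with a stated sample bound of $O(m!\sqrt{m\log(m/\delta)})$. The inequality fails whenever the best group has dispersion above $1/2$, and the bound is out of reach already for a dozen alternatives. Moreover, pairwise majority is itself consistent in these models, so they cannot show that predictions are ever necessary. This leaves the following questions.

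\begin{quote}
For which concentric mixtures and priors does SP-voting identify the true ranking? How many voters does it need, and can a small crowd suffice even when its votes alone are misleading?
\end{quote}

\subsection{Our Contributions}

Asymptotic statements below keep the mixture parameters fixed.
\begin{itemize}
\item We remove the identification condition for Mallows mixtures (Theorem~\ref{thm:cmm}). The truth is the unique SP winner for any number of groups, any proportions and any prior, provided that some group is better than random. This remains true under an arbitrary bias shared by the voters.
\item For Plackett-Luce mixtures we give a necessary and sufficient condition under the uniform prior. We also show that identification can fail under other priors (Theorem~\ref{thm:pl}).
\item We determine the sample complexity of the plain SP rule for Mallows mixtures under the uniform prior, including the leading constant (Theorem~\ref{thm:plain}). It is $e^{\Theta(m)}$.
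\item We give a polynomial-time variant that has the same large-sample limit and needs $O(\log(m/\delta))$ voters under every prior. We prove a matching lower bound (Theorem~\ref{thm:log}).
\item We obtain the same logarithmic rate for a crowd with an unknown bounded bias and a prior within a constant factor of uniform (Theorem~\ref{thm:bias}). Once the bias can exceed a constant, every rule that ignores the predictions fails in this setting, however many voters it has.
\end{itemize}

\subsection{Related Work}

Prelec et al.~\cite{PSM17} proved that the SP algorithm is consistent if the posterior probability of each answer is highest among the voters who observed that answer. Theorem~\ref{thm:cmm} shows that Mallows mixtures always satisfy this assumption. Hosseini et al.~\cite{HMSS21} adapted the algorithm to rankings by running it on pairs, and asked for finite-sample guarantees under Mallows noise. Such guarantees were stated for two groups and partial rankings in~\cite{HMP24}, and for $G$ groups and complete rankings in~\cite{HMP25}, which is the closest work to ours. That paper also remarks that $O(m^2)$ voters suffice for the pairwise version under further assumptions. We refer to its results by their numbers in the arXiv version. A benchmark dataset appeared in~\cite{HMP26}.

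Other methods use predictions differently. Chen, Mueller-Frank and Pai~\cite{CMP21} handle general information structures, but elicit a belief over all states, of which there are $m!$ here. Kong et al.~\cite{KLZ22} rank answers using the asymmetry of the matrix that counts answer-prediction pairs. Our test in Section~\ref{sec:checked} is a sign test on that matrix.

For votes alone, Caragiannis, Procaccia and Shah~\cite{CPS16} showed that $\Theta(\log(m/\delta))$ samples are necessary and sufficient under a single Mallows model. We reuse both of their arguments in Theorem~\ref{thm:log}. They also studied the modal ranking rule~\cite{CPS14}, which coincides with plain SP-voting under the uniform prior. Collas and Irurozki~\cite{CI21} analyzed the Borda rule under two concentric groups and separated experts from non-experts by Kendall-Tau distances. We use that idea in Section~\ref{sec:local}, together with an exchange argument for posterior beliefs similar to one in~\cite{HLP23}.

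\section{Model}

Let $\mathcal L(A)$ be the set of rankings of a set $A$ of $m\ge2$ alternatives, and let $d$ be the Kendall-Tau distance. The voters share a prior $P$ on $\mathcal L(A)$ and know the signal distribution $\Prs(\sigma\mid\rho)$, the probability of seeing $\sigma$ when the truth is $\rho$. Both are strictly positive, and the aggregator knows neither. Given the ground truth $\st$, the votes $\sigma_1,\dots,\sigma_n$ are independent with law $f=\Prs(\cdot\mid\st)$. All our guarantees hold for every fixed $\st$. Logarithms are natural and $\delta\in(0,1)$.

A voter who sees $\sigma$ predicts that another voter sees $\tau$ with probability
\[
h(\tau\mid\sigma)=\frac1{q(\sigma)}\sum_\rho P(\rho)\Prs(\sigma\mid\rho)\Prs(\tau\mid\rho),
\qquad\text{where } q(\sigma)=\sum_\rho P(\rho)\Prs(\sigma\mid\rho).
\]
The product $q(\sigma)h(\tau\mid\sigma)$ is symmetric in $\sigma$ and $\tau$. Hence, as in~\cite{PSM17}, the \emph{prediction-normalized vote} is
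\begin{equation}\label{eq:V}
\V(\sigma)=f(\sigma)\sum_\tau\frac{h(\tau\mid\sigma)}{h(\sigma\mid\tau)}=\frac{f(\sigma)}{q(\sigma)}.
\end{equation}
We say that SP-voting \emph{identifies} $\st$ if $\st$ is the unique maximizer of $\V$.

Let $N(\sigma)$ be the number of votes for $\sigma$. The \emph{plain SP rule} replaces $f$ by $N/n$ in~\eqref{eq:V} and sums over the rankings that received a vote, since the other terms are not reported. It therefore returns a maximizer of $N(\sigma)/q(\sigma)$, just as it would with the full sum.

A prior is \emph{$R$-balanced} if $P(\rho)\le R\,P(\rho')$ for all $\rho,\rho'$. Every prior is $R$-balanced for some finite $R$, and $R=1$ gives the uniform prior.

\section{Identification under Concentric Mixtures}

We begin with a criterion that holds for any signal distribution.

\begin{lemma}\label{lem:criterion}
SP-voting identifies $\st$ under every prior if and only if, for each $\tau\ne\st$,
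\begin{equation}\label{eq:triangle}
\Prs(\st\mid\st)\,\Prs(\tau\mid\rho)\ \ge\ \Prs(\tau\mid\st)\,\Prs(\st\mid\rho)
\end{equation}
holds for all $\rho$ and is strict for some $\rho$.
\end{lemma}
\begin{proof}
By~\eqref{eq:V}, $\V(\st)-\V(\tau)$ has the sign of $f(\st)q(\tau)-f(\tau)q(\st)$. This is the $P$-average over $\rho$ of the left side of~\eqref{eq:triangle} minus the right side.
\end{proof}

Condition~\eqref{eq:triangle} is a multiplicative triangle inequality. We will see that Mallows mixtures inherit it from the Kendall-Tau distance and that Plackett-Luce models can violate it. The remaining proofs are in the appendix.

\subsection{Concentric Mixtures of Mallows Models}

In the concentric mixture of Mallows models (\texttt{CMM})~\cite{CI21,HMP25}, group $g$ has proportion $p_g>0$ and dispersion $\phi_g$. After merging equal groups we have $0<\phi_1<\dots<\phi_G\le1$ with $G\ge1$. We assume $\phi_1<1$, since otherwise the votes are independent of the truth. Let $Z(\phi)=\prod_{j=1}^m(1+\phi+\dots+\phi^{j-1})$ and define
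\[
w_k=\sum_{g=1}^G p_g\frac{\phi_g^k}{Z(\phi_g)},\qquad w(\sigma,\rho)=w_{d(\sigma,\rho)},\qquad
\Delta=\sum_{g=1}^G p_g\frac{1-\phi_g}{1+\phi_g}>0 .
\]
The \texttt{CMM} is the signal distribution $\Prs(\sigma\mid\rho)=w(\sigma,\rho)$.

We also allow the crowd to be systematically wrong. A \emph{$B$-bounded bias} is any function $\beta:\mathcal L(A)\to[1/B,1]$, and the \emph{biased} \texttt{CMM} is
\[
\Prs(\sigma\mid\rho)=\frac{\beta(\sigma)\,w(\sigma,\rho)}{\zeta(\rho)},\qquad
\zeta(\rho)=\sum_\sigma\beta(\sigma)w(\sigma,\rho)\in[1/B,1].
\]
The factor $\beta(\sigma)$ measures how appealing $\sigma$ is regardless of the truth. It is part of the signal distribution, so the voters' predictions reflect it and the aggregator does not know it. The case $B=1$ is the model of~\cite{HMP25}.

\begin{theorem}\label{thm:cmm}
Under every \texttt{CMM}, biased or not, and every prior, SP-voting identifies the ground truth. If the prior is $R$-balanced and the bias is $B$-bounded, then every $\tau\neq\st$ satisfies
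\[
\frac{\V(\st)}{\V(\tau)}\ \ge\ 1+\frac1{RB}\left(\frac{w_0}{w(\tau,\st)}-1\right)\ \ge\ 1+\frac{\Delta}{RB}.
\]
The first inequality is an equality when $R=B=1$.
\end{theorem}

Thus the experts may be arbitrarily few and everyone else may vote at random. For comparison, Lemma~2 of~\cite{HMP25} concludes that $\V(\st)\ge2\V(\tau)$ under the assumption
\[
\frac{\alpha}{Z(\phi_s)}+\frac{1-\alpha}{Z(\phi_G)}\ge2\left(\frac{\alpha\phi_s}{Z(\phi_1)}+\frac{(1-\alpha)\phi_G}{Z(\phi_{s+1})}\right),\qquad \alpha=p_1+\dots+p_s .
\]
The left side is at most $w_0$ and the right side is at least $2w_1$. So the assumption implies $w_0\ge2w_1$, and hence $\phi_1\le1/2$. By Theorem~\ref{thm:cmm}, the factor $2$ holds under the uniform prior exactly when $w_0\ge 2w_1$. That lemma should be read with the uniform prior. No fixed factor holds for all priors, because $\V$ tends to the constant $1$ as $P$ concentrates on $\st$.

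\subsection{Concentric Mixtures of Plackett-Luce Models}

In the concentric mixture of Plackett-Luce models (\texttt{CMPL})~\cite{HMP25}, group $g$ has strengths $\theta_{g,1}\ge\dots\ge\theta_{g,m}>0$, assigned to the alternatives in their true order:
\[
\Prs(\sigma\mid\rho)=\sum_{g=1}^Gp_g\prod_{j=1}^m\frac{\theta_{g,\rho^{-1}(\sigma(j))}}{\sum_{\ell\ge j}\theta_{g,\rho^{-1}(\sigma(\ell))}} .
\]
Here $\sigma(j)$ is the alternative in position $j$. We do not need the dominance relation between groups assumed in~\cite{HMP25}. Let $\tau_j$ be $\st$ with positions $j$ and $j+1$ exchanged, and let $r=\max_{j<m}f(\tau_j)/f(\st)$.

\begin{theorem}\label{thm:pl}
The following hold under the \texttt{CMPL}.
\begin{enumerate}[label=(\alph*)]
\item If the prior is $R$-balanced, then $\V(\tau)\le Rr\,\V(\st)$ for all $\tau\ne\st$.
\item Under the uniform prior, SP-voting identifies $\st$ if and only if $r<1$. This happens if and only if for each $j<m$ some group has $\theta_{g,j}>\theta_{g,j+1}$.
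\item Let $m\ge3$ and let $\theta$ be a strictly decreasing strength vector. If all $\theta_g$ are equal or sufficiently close to $\theta$, then there is a prior under which $\V(\tau_{m-1})>\V(\st)$.
\end{enumerate}
\end{theorem}

If the condition in (b) fails at $j$, then the truths $\st$ and $\tau_j$ produce the same distribution of reports. So under the uniform prior SP-voting identifies the truth whenever any method does. Part (b) replaces Lemmas~3 and~4 of~\cite{HMP25}.\footnote{As printed, the hypothesis of their Lemma~3 holds when $p_1=1/2$ and all strengths are equal, in which case the votes carry no information. The hypothesis of their Lemma~4 never holds, because its left side is at most $1$ and its right side is at least $2$.}

\section{Sample Complexity Bounds}

\subsection{The Plain Rule}

\begin{theorem}\label{thm:plain}
Consider the plain SP rule under an unbiased \texttt{CMM}.
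\begin{enumerate}[label=(\alph*)]
\item If the prior is $R$-balanced and $n\ge\frac{64R^3}{\Delta^2w_0}\log\frac{8R}{w_0\delta}$, the rule returns $\st$ with probability at least $1-\delta$.
\item Let the prior be uniform. Fix the $p_g$, the $\phi_g$ and $\varepsilon\in(0,1)$, let $m\to\infty$, and put
\[
n^\star=\frac{Z(\phi_1)}{p_1}\cdot\frac{\log m}{\phi_1-1-\log\phi_1}.
\]
The success probability tends to $1$ if $n\ge(1+\varepsilon)n^\star$, and to $0$ if $1\le n\le(1-\varepsilon)n^\star$.
\item Fix $m$ and the mixture. For every sufficiently large $n$ there is a prior under which the rule fails with probability at least $1/3$.
\end{enumerate}
\end{theorem}

Since $1/w_0\le Z(\phi_1)/p_1\le(1-\phi_1)^{-m}/p_1$, part (a) replaces the factorial bound by a single exponential without changing the rule. Part (b) shows that the exponential cannot be removed, and that only the best group affects the threshold. Part (c) shows that no bound holds for all priors at once. To overcome these two limits we change how the sample is used.

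\subsection{Logarithmically Many Voters under Every Prior}\label{sec:checked}

Let $\sigma_i'$ be one ranking drawn from $h(\cdot\mid\sigma_i)$, independently across voters. The voter can report it directly, as in~\cite{HMP24}, or the aggregator can draw it from her prediction. Let $N(\sigma,\tau)$ count the voters with $(\sigma_i,\sigma_i')=(\sigma,\tau)$. By the symmetry behind~\eqref{eq:V},
\begin{equation}\label{eq:odds}
\frac{\Pr[(\sigma_i,\sigma_i')=(\sigma,\tau)]}{\Pr[(\sigma_i,\sigma_i')=(\tau,\sigma)]}
=\frac{f(\sigma)h(\tau\mid\sigma)}{f(\tau)h(\sigma\mid\tau)}=\frac{\V(\sigma)}{\V(\tau)} .
\end{equation}
Two prediction-normalized votes can therefore be compared by a sign test. We say that $\tau$ \emph{refutes} $\sigma$ if
\[
N(\tau,\sigma)-N(\sigma,\tau)>\sqrt{2\bigl(N(\tau,\sigma)+N(\sigma,\tau)\bigr)\log(2n/\delta)} .
\]

\noindent\textbf{Checked-SP.} Compute a \emph{proposal} ranking from the reports, and return it if it is unrefuted. Otherwise return the lexicographically first unrefuted ranking, or the proposal if there is none.

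\medskip
At most $n$ rankings can be refuted, so the check takes polynomial time.

\begin{lemma}\label{lem:check}
Consider any signal distribution, any prior and any way of computing the proposal.
\begin{enumerate}[label=(\alph*)]
\item If $\st$ maximizes $\V$, then for every $n$ it is refuted with probability at most $\delta/2$.
\item If $\V$ has a unique maximizer, Checked-SP returns it with probability tending to $1$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

By (b), Checked-SP keeps the model-free consistency guarantee of~\cite{PSM17}, including when the majority is wrong. By (a) and Theorem~\ref{thm:cmm}, under a \texttt{CMM} it rarely discards a correct proposal.

\begin{theorem}\label{thm:log}
Consider Checked-SP with the Copeland ranking as its proposal.
\begin{enumerate}[label=(\alph*)]
\item Under every unbiased \texttt{CMM} and every prior, it returns $\st$ with probability at least $1-\delta$ if
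\[
n\ \ge\ \frac2{\Delta^2}\log\frac{m^2}{\delta}.
\]
\item The same holds under a \texttt{CMPL} with an $R$-balanced prior and $Rr<1$, with $\Delta$ replaced by $\min_{j<m}\sum_gp_g\frac{\theta_{g,j}-\theta_{g,j+1}}{\theta_{g,j}+\theta_{g,j+1}}$.
\item Fix an unbiased \texttt{CMM} and a prior. Any rule that uses votes and predictions and recovers every ground truth with probability at least $1-\delta$ needs
$n\ge\log\frac{(m-1)(1-\delta)}{\delta}\big/\log\frac1{\phi_1}$.
\end{enumerate}
\end{theorem}

So for $\delta\le1/4$ the dependence on $m$ and $\delta$ in (a) is optimal. Part (c) also shows that the $\sqrt{\log(1/\delta)}$ dependence stated in Lemma~5 of~\cite{HMP25} cannot hold as $\delta\to0$.

\subsection{Logarithmically Many Voters in a Biased Crowd}\label{sec:local}

In Theorem~\ref{thm:log} the rate comes from the majority, and the predictions serve as a safeguard. In a biased crowd the majority can be wrong, so the predictions have to shape the proposal.

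Running SP on each pair separately can fail even without bias. Take $\st=a_1\succ a_2\succ a_3$ and a prior concentrated near $a_1\succ a_3\succ a_2$. Group $g$ reports $a_2\succ a_1$ with probability $(\phi_g+\phi_g^2+\phi_g^3)/Z(\phi_g)$, while the prior expects about $(2\phi_g^2+\phi_g^3)/Z(\phi_g)$. Hence the wrong order is surprisingly popular in every \texttt{CMM}.

We compare two alternatives only in votes that place them next to each other, and we count only voters who appear to be experts. Let $\sigma^{ab}$ be $\sigma$ with $a$ and $b$ exchanged, and define
\[
s_{ab}(\sigma)=\begin{cases}
1&\text{if $a$ is directly above $b$ in $\sigma$},\\
-\,h(\sigma^{ab}\mid\sigma)/h(\sigma\mid\sigma)&\text{if $b$ is directly above $a$ in $\sigma$},\\
0&\text{otherwise.}
\end{cases}
\]
Summed over voters, this is the number who put $a$ directly above $b$, minus a forecast of that number by those who did the opposite. It uses only $m-1$ ratios from each prediction.

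\medskip
\noindent\textbf{Local-SP.}
\begin{enumerate}[nosep]
\item Compute the pairwise majority tournament $T$, breaking ties arbitrarily. Let $D_i$ be the number of pairs on which $\sigma_i$ disagrees with $T$.
\item Let $D_{(k)}$ be the $k$-th smallest $D_i$, for $k=\lceil nm^{-1/4}\rceil$. Keep the voters in $S=\{i:D_i\le D_{(k)}+m^{3/4}\}$.
\item Give each ordered pair $(a,b)$ the score $\widehat s_{ab}=\frac1n\sum_{i\in S}s_{ab}(\sigma_i)$.
\item As in the ranked pairs rule~\cite{Tid87}, go through the ordered pairs by decreasing score and adopt $a\succ b$ unless it closes a cycle.
\end{enumerate}
\medskip
The procedure takes polynomial time and uses no knowledge of the mixture, the prior or the bias.

\begin{theorem}\label{thm:bias}
Fix $R,B\ge1$, the proportions $p_g$ and the dispersions $\phi_g$, with $\phi_G<1$.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $C$, depending only on these parameters, with the following property. For every $m\ge2$, every $R$-balanced prior and every $B$-bounded bias, Checked-SP with the Local-SP proposal returns $\st$ with probability at least $1-\delta$ if $n\ge C\log(m/\delta)$.
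\item Let $B\ge1/\phi_1$. For every $m\ge2$, every $n$ and every rule that sees only the votes, there are a $B$-bounded bias and a ground truth for which the rule fails with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Without predictions the problem cannot be solved at any sample size. With them it can be solved at the rate that is optimal for an unbiased crowd.

\section{Discussion and Future Work}

Under concentric Mallows noise, the sizes and skills of the groups determine how many voters SP-voting needs, but they do not determine whether it identifies the truth. The plain rule needs exponentially many voters, and logarithmically many suffice for rules with the same limit.

Several questions remain. First, our logarithmic bounds are tight in $m$ and $\delta$, but we have not optimized their dependence on the other parameters. The constant in Theorem~\ref{thm:bias} is large, particularly when $\phi_2$ is close to $\phi_1$. Second, our voters are exact Bayesians, and Local-SP asks them for numerical odds. We have run no experiments, and it would be useful to know whether ordinal predictions give the same rate under bias. Finally, the example in Section~\ref{sec:local} shows that Theorem~\ref{thm:cmm} does not extend to reports on subsets. It remains open which priors allow identification from such reports.

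\appendix
\section{Missing Proofs}

We use throughout that $\phi_1w_k\le w_{k+1}<w_k$ for all $k\ge0$, and that $\sum_\rho w(\sigma,\rho)=1$ for all $\sigma$.

\subsection{Proof of Theorem~\ref{thm:cmm}}
\begin{proof}
Put $v_g=p_g/Z(\phi_g)$. For all integers $j,k\ge0$, Chebyshev's identity gives
\[
w_0w_{j+k}-w_jw_k=\frac12\sum_{g,g'}v_gv_{g'}(\phi_g^j-\phi_{g'}^j)(\phi_g^k-\phi_{g'}^k)\ge0 .
\]
Fix $\tau\ne\st$ and let $x=w(\tau,\st)/w_0<1$. Since $d$ is a metric and $w_k$ decreases in $k$, every $\rho$ satisfies
\[
w(\tau,\rho)\ge w_{d(\tau,\st)+d(\st,\rho)}\ge x\,w(\st,\rho).
\]
Let $Q(\rho)=P(\rho)/\zeta(\rho)$, with minimum $Q_{\min}$, and let $\tilde q(\sigma)=\sum_\rho Q(\rho)w(\sigma,\rho)$. We have $Q\le RB\,Q_{\min}$, and so $\tilde q(\st)\le RB\,Q_{\min}$. Each bracket in the following sum is nonnegative, and the brackets add up to $1-x$. Therefore
\begin{equation}\label{eq:gap}
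\tilde q(\tau)-x\tilde q(\st)=\sum_\rho Q(\rho)\bigl[w(\tau,\rho)-x\,w(\st,\rho)\bigr]\ge Q_{\min}(1-x)\ge\frac{1-x}{RB}\,\tilde q(\st),
\end{equation}
with equality when $R=B=1$.

The bias cancels in~\eqref{eq:V}, leaving $\V(\sigma)=w(\sigma,\st)/(\zeta(\st)\tilde q(\sigma))$. Hence $\V(\st)/\V(\tau)=\tilde q(\tau)/(x\tilde q(\st))$. Dividing~\eqref{eq:gap} by $x\tilde q(\st)$ proves the first inequality.

For the second, $1/Z(\phi)$ decreases in $\phi$, so Chebyshev's sum inequality gives $w_1\le w_0\sum_gp_g\phi_g$. Thus $1/x-1\ge1-x\ge1-w_1/w_0\ge\sum_gp_g(1-\phi_g)\ge\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}
\begin{proof}
(a) Name the alternatives $1,\dots,m$ in the order of $\st$. Group $g$ reports $\tau$ with probability $\prod_i\theta_{g,i}\big/\prod_{j=0}^{m-1}W_{g,j}(\tau)$, where $W_{g,j}(\tau)$ is the total strength in positions $j+1,\dots,m$ of $\tau$. Each $W_{g,j}$ is minimized by $\st$.

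If $\tau\ne\st$, there is a $j\ge1$ for which these positions do not hold the set $\{j+1,\dots,m\}$. For this $j$ and every $g$,
\[
W_{g,j}(\tau)\ge\theta_{g,j}+\sum_{i\ge j+2}\theta_{g,i}=W_{g,j}(\tau_j).
\]
For $j'\ne j$ we have $W_{g,j'}(\tau)\ge W_{g,j'}(\st)=W_{g,j'}(\tau_j)$. Hence $f(\tau)\le f(\tau_j)\le rf(\st)$.

The probability $\Prs(\sigma\mid\rho)$ depends only on the permutation $\rho^{-1}\sigma$, so it sums to $1$ over $\rho$. Thus every $q(\sigma)$ lies between $\min P$ and $\max P$, and (a) follows from~\eqref{eq:V}.

(b) Under the uniform prior $q$ is constant, so $\max_{\tau\ne\st}\V(\tau)/\V(\st)=r$. Since $W_{g,j}(\tau_j)-W_{g,j}(\st)=\theta_{g,j}-\theta_{g,j+1}$, we have $f(\tau_j)<f(\st)$ exactly when this difference is positive for some $g$.

(c) Suppose first that every $\theta_g$ equals $\theta$. Take $\tau=\tau_{m-1}$ and $\rho=\tau_{m-2}$. The rankings $\tau$ and $\st$ differ only in their last two positions. Under any truth, the ratio of their probabilities is therefore the strength of alternative $m$ divided by that of alternative $m-1$. So
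\[
\frac{\Prs(\tau\mid\rho)}{\Prs(\st\mid\rho)}=\frac{\theta_m}{\theta_{m-2}}<\frac{\theta_m}{\theta_{m-1}}=\frac{\Prs(\tau\mid\st)}{\Prs(\st\mid\st)} .
\]
This violates~\eqref{eq:triangle}, and by continuity the violation persists when the $\theta_g$ are close to $\theta$. By the proof of Lemma~\ref{lem:criterion}, a prior with enough mass on $\rho$ gives $\V(\tau)>\V(\st)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}
\begin{proof}
Let $\mu=nw_0=\E N(\st)$ and $I(y)=y-1-\log y$. For $0<y\le1$ we have $I(y)\ge(1-y)^2/2$, and a binomial variable $N$ with mean $yt$ satisfies the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr[N\ge t]\le e^{-tI(y)}=(ye^{1-y})^t .
\end{equation}

(a) Let $\gamma=\Delta/(2R)$. Theorem~\ref{thm:cmm} gives $\V(\tau)\le(1-\gamma)\V(\st)$ for $\tau\ne\st$. Put
\[
t_\tau=(1-\gamma/2)\,\mu\,\frac{q(\tau)}{q(\st)}\ \ge\ \frac{\mu}{2R}\ \ge\ 1,\qquad y_\tau=\frac{nf(\tau)}{t_\tau}\le\frac{1-\gamma}{1-\gamma/2}\le1-\frac\gamma2 .
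\]
The rule succeeds if $N(\st)>(1-\gamma/2)\mu$ and $N(\tau)<t_\tau$ for all $\tau\ne\st$. The first event fails with probability at most $e^{-\gamma^2\mu/8}$. By~\eqref{eq:chernoff}, $\Pr[N(\tau)\ge t_\tau]\le ey_\tau e^{-(t_\tau-1)\gamma^2/8}$. Since $\sum_\tau y_\tau\le2R/w_0$, the total failure probability is at most
\[
\Bigl(1+\frac{2e^{9/8}R}{w_0}\Bigr)e^{-\gamma^2\mu/(16R)}\le\frac{8R}{w_0}e^{-\Delta^2\mu/(64R^3)}\le\delta .
\]

(b) Here $q$ is constant, so the rule returns a most frequent ranking. For $g\ge2$, each factor of $Z(\phi_g)/Z(\phi_1)$ with $j\ge2$ is at least $1+(\phi_g-\phi_1)(1-\phi_1)$. Hence there is a $c>0$ such that, for large $m$, the groups $g\ge2$ contribute at most a fraction $e^{-cm}$ of $w_0$. It follows that
\[
w_0=(1+o(1))\frac{p_1}{Z(\phi_1)}=e^{-\Theta(m)},\qquad \phi_1^k\le\frac{w_k}{w_0}\le\phi_1^k+e^{-cm}.
\]

\emph{Above the threshold.} Choose $\psi\in(\phi_1,1)$ and then $\eta>0$ so that $\phi_1<(1-\eta)\psi$ and $(1-\eta)(1+\varepsilon)I(\psi)>I(\phi_1)$. Let $t=(1-\eta)\mu$. Then $t\to\infty$ and $me^{-tI(\psi)}\to0$. By Chebyshev's inequality, $N(\st)>t$ with probability tending to $1$. It remains to show that $\sum_{\tau\ne\st}\Pr[N(\tau)\ge t]\to0$. We apply~\eqref{eq:chernoff} with $y_\tau=f(\tau)/((1-\eta)w_0)$, and split the sum according to $k=d(\tau,\st)$.

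If $\phi_1^k\ge e^{-cm/2}$, then $y_\tau\le(1+e^{-cm/2})\phi_1^k/(1-\eta)\le\psi^k$ for large $m$. The function $k\mapsto I(\psi^k)$ is convex and vanishes at $0$, so $I(y_\tau)\ge kI(\psi)$. At most $m^k$ rankings lie at distance $k$. These terms thus add up to at most $\sum_{k\ge1}(me^{-tI(\psi)})^k\to0$.

If $\phi_1^k<e^{-cm/2}$, then $ey_\tau\le e^{-cm/3}$ for large $m$. These terms add up to at most
\[
\sum_\tau(ey_\tau)^t\le\frac{e}{(1-\eta)w_0}\,e^{-cm(t-1)/3},
\]
which tends to $0$ because $1/w_0=e^{O(m)}$ and $t\to\infty$.

\emph{Below the threshold.} Now $\mu I(\phi_1)\le(1-\varepsilon+o(1))\log m$. If $\mu\le1/\log m$, then $\st$ receives no vote with probability $1-o(1)$. Assume therefore that $\mu>1/\log m$, so that $n=e^{\Theta(m)}$. Let $t=\lceil\mu+\log^{2/3}m\rceil$. By Chebyshev's inequality, $N(\st)<t$ with probability $1-o(1)$.

Let $\tau$ be one of the $m-1$ rankings at distance $1$ from $\st$, and let $\lambda=nw_1=(\phi_1+o(1))\mu$. Since $t=O(\log m)$ and $t!\le e\sqrt t\,(t/e)^t$,
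\[
\Pr[N(\tau)=t]=(1+o(1))\frac{e^{-\lambda}\lambda^t}{t!}\ge\frac{1+o(1)}{e\sqrt t}\,e^{-tI(\lambda/t)} .
\]
If $\mu\le\log^{3/4}m$, then $tI(\lambda/t)\le t\log(t/\lambda)=o(\log m)$. Otherwise $t=(1+o(1))\mu$ and $tI(\lambda/t)=(1+o(1))\mu I(\phi_1)$. In both cases $\Pr[N(\tau)\ge t]\ge m^{-1+\varepsilon/2}$ for large $m$.

Multinomial counts satisfy $\Pr[N_j\le t_j\text{ for all }j]\le\prod_j\Pr[N_j\le t_j]$~\cite{Mal68}. So the probability that all $m-1$ neighbors receive fewer than $t$ votes is at most $(1-m^{-1+\varepsilon/2})^{m-1}\to0$. With probability $1-o(1)$, some neighbor strictly beats $\st$.

(c) If $N(\st)<nf(\st)$, then some $\tau$ has $N(\tau)/f(\tau)>n>N(\st)/f(\st)$. As $P$ concentrates on $\st$ we have $q\to f$. For fixed $n$ there are finitely many samples, so a sufficiently concentrated prior makes the rule fail on all samples with $N(\st)<nf(\st)$. By the central limit theorem, their total probability tends to $1/2$.
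\end{proof}

\subsection{Proof of Lemma~\ref{lem:check}}
\begin{proof}
(a) Condition on the unordered pairs $\{\sigma_i,\sigma_i'\}$. At most $n$ rankings $\tau\ne\st$ are paired with $\st$, and no other ranking can refute it. Suppose that $s\ge1$ voters have the pair $\{\st,\tau\}$. By~\eqref{eq:odds}, $N(\tau,\st)-N(\st,\tau)$ is a sum of $s$ independent signs with nonpositive mean. By Hoeffding's inequality it exceeds $\sqrt{2s\log(2n/\delta)}$ with probability at most $\delta/(2n)$. A union bound proves (a).

(b) Let $\sigma$ be the maximizer. By~\eqref{eq:odds} and the law of large numbers, $(N(\sigma,\tau)-N(\tau,\sigma))/n$ has a positive limit for each $\tau\ne\sigma$. The refutation threshold is $o(n)$. So with probability tending to $1$, $\sigma$ is the only unrefuted ranking.
\end{proof}

\subsection{Facts about a Single Mallows Model}

Facts of the following kind are standard; see~\cite{BP15}. We include proofs of the forms we need.

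\begin{lemma}\label{lem:mallows}
Let $\sigma$ follow the Mallows model with dispersion $\phi\in(0,1]$ and center $\st=1\succ\dots\succ m$.
\begin{enumerate}[label=(\alph*)]
\item Each pair is inverted with probability at most $\phi/(1+\phi)$.
\item The restrictions of $\sigma$ to disjoint intervals of $\{1,\dots,m\}$ are independent Mallows rankings with dispersion $\phi$.
\item A pair $i<j$ is inverted with probability at most $2\phi^{(j-i)/2}$.
\item Each $i<m$ is directly above $i+1$ with probability at least $(1-\phi)^3$.
\item For fixed $\phi<1$, the distance $d(\sigma,\st)$ has mean $(\frac{\phi}{1-\phi}+o(1))m$ and variance $O(m)$. It falls at least $x$ below its mean with probability at most $e^{-\Omega(x^2/m)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $[j]=1+\phi+\dots+\phi^{j-1}$. We use the repeated insertion construction~\cite{DPR04}. The alternatives are inserted in the order $1,\dots,m$, and $j$ is placed above exactly $J_j$ of the earlier ones. The $J_j$ are independent, $\Pr[J_j=t]=\phi^t/[j]$ for $0\le t<j$, and $d(\sigma,\st)=\sum_jJ_j$. In particular $\Pr[J_j\ge t]\le\phi^t$.

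(a) Exchanging the two members of an inverted pair is an injective map that removes at least one inversion.

(b) Condition on the set of positions held by each interval and on the positions of all other alternatives. This fixes the number of inversions that are not inside an interval. The remaining weight factors over the intervals.

(c) Restrict $\sigma$ to $\{i,\dots,j\}$ using (b). If $j$ is above $i$, then each member of this interval is below $j$ or above $i$. So at least $(j-i)/2$ members are below $j$, or at least that many are above $i$. The first event has probability at most $\phi^{(j-i)/2}$ by the insertion construction. The second has the same probability, by reversing both the center and the ranking.

(d) Assume $\phi<1$. With probability at least $(1-\phi)^2$ we have $J_i=J_{i+1}=0$, so $i$ is directly above $i+1$ with nothing below them. From then on, let $Y=[\ell+1]$ while the two are adjacent with $\ell$ alternatives below them, and let $Y=0$ once they are separated. If they are still adjacent, the expected value of $Y$ after inserting the next alternative $j$ is
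\[
\frac{[\ell+1]}{[j]}\,[\ell+2]+\Bigl(1-\frac{[\ell+2]}{[j]}\Bigr)[\ell+1]=[\ell+1].
\]
So $Y$ is a martingale that starts at $1$ and is at most $1/(1-\phi)$. It ends positive with probability at least $1-\phi$.

(e) We have $\E J_j\to\phi/(1-\phi)$ and $\E J_j^2=O(1)$, which gives the mean and the variance. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, every $s\ge0$ satisfies $\E e^{-s(J_j-\E J_j)}\le e^{s^2\E J_j^2/2}$. Markov's inequality then bounds the lower tail by $\exp(-x^2/(2\sum_j\E J_j^2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
(a) Fix a pair, and score a vote $+1$ if it orders the pair correctly and $-1$ otherwise. By Lemma~\ref{lem:mallows}(a), the mean score is at least $\Delta$. By Hoeffding's inequality, every pair has a strict correct majority except with probability $\binom m2e^{-n\Delta^2/2}\le\delta/2$. In that case the Copeland ranking is $\st$. By Theorem~\ref{thm:cmm} and Lemma~\ref{lem:check}(a), $\st$ is refuted with probability at most $\delta/2$.

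(b) For the alternatives in true positions $j<k$, the mean score is $\sum_gp_g\frac{\theta_{g,j}-\theta_{g,k}}{\theta_{g,j}+\theta_{g,k}}$, which is smallest at $k=j+1$. The argument of (a) applies with Theorem~\ref{thm:pl}(a) in place of Theorem~\ref{thm:cmm}.

(c) Keep the voters' prior fixed, and draw the actual truth uniformly at random. Given the votes, the predictions are independent of the truth. Whatever the votes are, each of the $m-1$ neighbors of a ranking has at least $\phi_1^n$ times its likelihood. So no ranking has posterior probability above $1/(1+(m-1)\phi_1^n)$. Success probability $1-\delta$ therefore requires $(m-1)\phi_1^n\le\delta/(1-\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

In this subsection, constants depend only on $R$, $B$, the $p_g$ and the $\phi_g$. Let $M_g$ be the Mallows law with center $\st$ and dispersion $\phi_g$. Give each voter a hidden group $g_i$ by letting
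\begin{equation}\label{eq:joint}
\Pr[g_i=g,\ \sigma_i=\sigma]=\frac{\beta(\sigma)}{\zeta(\st)}\,p_gM_g(\sigma),\qquad\text{where }\ \frac1B\le\frac{\beta(\sigma)}{\zeta(\st)}\le B .
\end{equation}
The marginal law of $\sigma_i$ is then $f$. Our first lemma shows that the scores would be informative if we could keep exactly the voters of group $1$.

\begin{lemma}\label{lem:local}
Let $\nu_{ab}=\E[\mathbf 1\{g_i=1\}s_{ab}(\sigma_i)]$, $L=B/\phi_1$ and $\nu=\frac{p_1(1-\phi_1)^4}{B(1+RB^2)}$. Then $|s_{ab}|\le L$. If $b$ is above $a$ in $\st$, then $\nu_{ab}\le0$. If $a$ is directly above $b$ in $\st$, then $\nu_{ab}\ge\nu$.
\end{lemma}
\begin{proof}
Let $E$ be the set of rankings with $b$ directly above $a$. For $\sigma\in E$, the definition of $h$ gives
\[
\frac{h(\sigma^{ab}\mid\sigma)}{h(\sigma\mid\sigma)}=\frac{\beta(\sigma^{ab})}{\beta(\sigma)}\,u(\sigma),
\]
where $u(\sigma)$ is the average over $\rho$ of $w(\sigma^{ab},\rho)/w(\sigma,\rho)$, with weights proportional to
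\[
\omega(\rho)=P(\rho)\,w(\sigma,\rho)^2/\zeta(\rho)^2 .
\]
The averaged ratio lies in $[\phi_1,1]$ if $\rho$ puts $b$ above $a$, and in $[1,1/\phi_1]$ otherwise. Hence $\phi_1\le u(\sigma)\le1/\phi_1$, and $|s_{ab}|\le L$.

If $\rho$ puts $a$ above $b$, then $d(\sigma,\rho^{ab})=d(\sigma^{ab},\rho)=d(\sigma,\rho)-1$, and so $\omega(\rho^{ab})\ge\omega(\rho)/(RB^2)$. The rankings that put $b$ above $a$ thus carry at least a fraction $1/(1+RB^2)$ of the weight. It follows that
\begin{equation}\label{eq:u}
\phi_1u(\sigma)\le1-\frac{1-\phi_1}{1+RB^2}.
\end{equation}
The map $\sigma\mapsto\sigma^{ab}$ is a bijection from $E$ onto the rankings with $a$ directly above $b$. So~\eqref{eq:joint} gives
\[
\nu_{ab}=p_1\sum_{\sigma\in E}\frac{\beta(\sigma^{ab})}{\zeta(\st)}\bigl[M_1(\sigma^{ab})-u(\sigma)M_1(\sigma)\bigr].
\]
If $b$ is above $a$ in $\st$, then $M_1(\sigma^{ab})=\phi_1M_1(\sigma)$, and every bracket is nonpositive. If $a$ is directly above $b$ in $\st$, then $M_1(\sigma)=\phi_1M_1(\sigma^{ab})$, and by~\eqref{eq:u} each bracket is at least $\frac{1-\phi_1}{1+RB^2}M_1(\sigma^{ab})$. In this case Lemma~\ref{lem:mallows}(d) gives $\sum_{\sigma\in E}M_1(\sigma^{ab})\ge(1-\phi_1)^3$.
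\end{proof}

The second lemma shows that a bounded bias can mislead the majority on only boundedly many pairs. Let $\kappa=\frac12-\frac{\phi_G}{1+\phi_G}\in(0,\frac12)$. Call a pair \emph{bad} if a vote drawn from $f$ inverts it with probability at least $(1-\kappa)/2$.

\begin{lemma}\label{lem:bad}
The number of bad pairs is at most a constant $K$ that does not depend on $m$.
\end{lemma}
\begin{proof}
Name the alternatives in their true order. By~\eqref{eq:joint} and Lemma~\ref{lem:mallows}(c), a bad pair $i<j$ satisfies $2B\phi_G^{(j-i)/2}\ge1/4$. So $j-i\le k_0$ for a constant $k_0$.

If there are bad pairs, choose a maximal family of them whose intervals $\{i,\dots,j\}$ are disjoint, and let $\ell$ be its size. Let $F(\sigma)$ be the fraction of these pairs that $\sigma$ inverts. Under each $M_g$, Lemma~\ref{lem:mallows}(a,b) shows that $F$ has mean at most $1/2-\kappa$ and variance at most $1/(4\ell)$. Under $f$ its mean is at least $(1-\kappa)/2$. By~\eqref{eq:joint},
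\[
\frac\kappa2\le\E_f\bigl(F-\tfrac12+\kappa\bigr)_+\le B\max_g\E_{M_g}\bigl(F-\tfrac12+\kappa\bigr)_+\le\frac{B}{2\sqrt\ell}.
\]
Thus $\ell\le B^2/\kappa^2$. By maximality, the interval of every bad pair meets a chosen interval. Each chosen interval meets at most $k_0(2k_0+1)$ of them. So we may take $K=k_0(2k_0+1)B^2/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
(a) By Theorem~\ref{thm:cmm} and Lemma~\ref{lem:check}(a), $\st$ is refuted with probability at most $\delta/2$. It is enough to show that, with probability at least $1-\delta/2$, either the proposal is $\st$ or every other ranking is refuted. Let $m_0$ be a sufficiently large constant.

\emph{The case $m\ge m_0$.} Let $\bar d_g$ be the mean of $d(\sigma,\st)$ under $M_g$, and let $x=m^{3/4}/3$. Call voter $i$ \emph{typical} if $|d(\sigma_i,\st)-\bar d_{g_i}|\le x$. Lemma~\ref{lem:mallows}(e) and~\eqref{eq:joint} give three facts. First, $\bar d_g-\bar d_1=\Omega(m)$ for $g\ge2$. Second, a voter is atypical with probability $O(m^{-1/2})$. Third, $\pi:=\Pr[d(\sigma_i,\st)<\bar d_1-x]\le Be^{-\Omega(\sqrt m)}$.

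Recall that $k=\lceil nm^{-1/4}\rceil$, and consider the following events.
\begin{enumerate}[label=(E\arabic*),nosep]
\item $T$ disagrees with $\st$ on at most $K$ pairs.
\item Fewer than $k$ voters have $d(\sigma_i,\st)<\bar d_1-x$.
\item At least $k$ voters are typical and in group $1$, and fewer than $\nu n/(4L)$ voters are atypical.
\item For all $a\ne b$, the average $\frac1n\sum_{i:g_i=1}s_{ab}(\sigma_i)$ is within $\nu/4$ of $\nu_{ab}$.
\end{enumerate}
\smallskip
By Hoeffding's inequality, $T$ is correct on all pairs that are not bad, except with probability $m^2e^{-n\kappa^2/2}$. Lemma~\ref{lem:bad} then gives (E1). For large $m_0$ we have $em^{1/4}\pi\le e^{-m^{1/4}}$, so (E2) fails with probability at most $\binom nk\pi^k\le(em^{1/4}\pi)^k\le e^{-n}$.

Also for large $m_0$, a voter is atypical with probability at most $\nu/(8L)$, she is typical and in group $1$ with probability at least $p_1/(2B)$, and $m^{-1/4}\le p_1/(4B)$. So (E3) fails with probability $O(e^{-\Omega(n)})$ by Hoeffding's inequality. The same inequality shows that (E4) fails with probability at most $2m^2e^{-n\nu^2/(32L^2)}$. For large $C$, all four events hold together with probability at least $1-\delta/2$. Assume that they do.

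By (E1), $|D_i-d(\sigma_i,\st)|\le K$ for all $i$. With (E2) and (E3), this gives $|D_{(k)}-\bar d_1|\le x+K$. For large $m_0$, a typical voter $i$ therefore satisfies
\begin{align*}
D_i-D_{(k)}&\le2x+2K\le m^{3/4}&&\text{if }g_i=1,\\
D_i-D_{(k)}&\ge\bar d_{g_i}-\bar d_1-2x-2K>m^{3/4}&&\text{if }g_i\ge2.
\end{align*}
So $S$ differs from $\{i:g_i=1\}$ only in atypical voters. By (E3), (E4) and $|s_{ab}|\le L$, we get $|\widehat s_{ab}-\nu_{ab}|<\nu/2$ for all $a\ne b$.

By Lemma~\ref{lem:local}, each of the $m-1$ consecutive pairs of $\st$ scores above $\nu/2$, and each wrongly ordered pair scores below $\nu/2$. Step~4 of Local-SP thus adopts all consecutive pairs before it considers any wrong pair. After that, every wrong pair closes a cycle. The proposal is $\st$.

\emph{The case $m<m_0$.} All values of $\Prs$, and hence of $f$ and $h$, are now bounded below by a positive constant. By Theorem~\ref{thm:cmm} and~\eqref{eq:odds}, there is a constant $c>0$ with
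\[
f(\st)h(\tau\mid\st)-f(\tau)h(\st\mid\tau)\ge c\qquad\text{for all }\tau\ne\st .
\]
By Hoeffding's inequality, $N(\st,\tau)-N(\tau,\st)\ge cn/2$ for all $\tau\neq\st$, except with probability $m_0!\,e^{-c^2n/8}$. For large $C$ and $n\ge C\log(m/\delta)$, this probability is at most $\delta/2$, and $cn/2>\sqrt{2n\log(2n/\delta)}$. Then $\st$ refutes every other ranking.

(b) Take rankings $\rho,\rho'$ at distance $1$, and define
\[
\beta(\sigma)=\min\Bigl\{1,\frac{w(\sigma,\rho')}{w(\sigma,\rho)}\Bigr\},\qquad
\beta'(\sigma)=\min\Bigl\{1,\frac{w(\sigma,\rho)}{w(\sigma,\rho')}\Bigr\}.
\]
Both take values in $[\phi_1,1]$, so both are $B$-bounded. Truth $\rho$ with bias $\beta$ and truth $\rho'$ with bias $\beta'$ give the same law of votes, proportional to $\min\{w(\sigma,\rho),w(\sigma,\rho')\}$. A rule that sees only the votes has the same output distribution in the two cases, so it fails in one of them with probability at least $1/2$.
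\end{proof}

\end{document}
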